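# Abort Supervision Can Make Planning Exponentially Easier to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner trained to flag its own invalid steps can retry the flagged attempts. We show that this training can also change which tasks are efficiently learnable. In our tasks, a plan assigns one of $q$ values to each of $n$ variables under hidden constraints, and demonstrations list their moves in random order. Following Feng et al. (2026), we add trajectories that end in an invalid move and supervise only a final abort token.

We analyse a one-layer Transformer trained in two phases: first its attention, then its output weights. The initial attention gradient measures how often each earlier move is responsible for an error. If each variable shares constraints with at most $k$ others, the model learns to detect and avoid invalid moves on the training distribution in time $\mathrm{poly}(n,q^k)$, for every distribution of solutions. If there are also no dead ends or rare local patterns, a single draw solves the task. For disjoint modular checksums of any length, time $\mathrm{poly}(n,q)$ suffices.

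From correct trajectories alone, these two families have statistical query complexity $n^{\Omega(k)}$ (for $k\le n^{1/4}$) and $2^{\Omega(n)}$. Under the learning-with-errors assumption, no polynomial-time learner solves the checksum tasks, even with polynomially many externally checked attempts.

## 1 Introduction

A planner must learn which steps its world allows. Correct plans reveal the rules only indirectly, by never breaking them. Feng et al. (2026) therefore add *error trajectories*, in which a valid prefix is followed by an invalid step and an abort token $\mathtt x$. Only $\mathtt x$ receives loss on these examples.

Their theory shows that a one-layer Transformer can represent the required detector, and it bounds the width of a class of such detectors. It does not analyse training, which leaves two of their observations unexplained. First, abort supervision moves attention towards the token that makes a step invalid. Second, on Countdown it improves validity before any retry, although error trajectories never supervise the choice of a move. They suggest that the representations used for generation may improve. This leads to our question:

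*Can learning to recognise errors enable gradient descent to learn a planning task that cannot be learned efficiently from correct plans?*

We answer it positively for tasks whose moves can be made in any order, such as filling in a puzzle. The reason is an asymmetry between the two kinds of label. The effect of an earlier move on the correct next value can change sign with the rest of the context, and for a checksum it averages to zero. The effect of its *presence* on an error has only one sign, because adding a move cannot repair a violated constraint. The abort loss thus gives attention a signal that does not cancel. Generation uses the same attention head and benefits from it.

We make three contributions.

1. **A mechanism.** For every constraint system, the initial gradient on an attention score is proportional, up to a small error, to the probability that the attended move is responsible for an error (Section 4.1).
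2. **Learning guarantees.** Two-phase training learns to detect and avoid invalid moves in every $k$-local system, in time whose exponent in $n$ does not depend on $k$. Without dead ends or rare local patterns, this gives a reliable single-shot planner. Disjoint checksums of any length are learned in polynomial time (Sections 4.2 and 4.3).
3. **A separation.** Without error trajectories, checksum tasks are exponentially hard for statistical query (SQ) learners. Under the learning-with-errors (LWE) assumption, they are hard for all polynomial-time learners (Section 5).

The positive results use a randomly initialised, frozen hidden layer and a prescribed sampling and weighting of errors. They do not cover graph paths, whose moves have a fixed order.

## 2 Related Work

Our starting point is Feng et al. (2026), who build on the path-finding analysis of Wang et al. (2024). Gandhi et al. (2024) and Yang et al. (2025) report empirical gains from training on mistakes. Joshi et al. (2025) and Kalavasis et al. (2026) study generation from correct examples, and Balcan et al. (2026) study learned verifiers. We know of no earlier proof that abort supervision gives a superpolynomial reduction in training time.

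Chain-of-thought supervision makes parities learnable (Wies et al., 2023; Kim and Suzuki, 2025). It requires a teacher to supply a decomposition and its intermediate values. Our additional data need only a yes-or-no check of a random move, and our guarantee covers arbitrary local constraints.

The closest result in learning theory is that of Gaitonde et al. (2024). They learn bounded-degree Markov random fields from Glauber dynamics, avoiding the $n^{\Theta(k)}$ parity barrier for independent samples. Bshouty et al. (2005) obtain related gains from random walks. Both use purpose-built algorithms on correlated samples, whereas we use gradient updates on independent trajectories. W. Feng et al. (2025) analyse learning CNF formulas from random solutions by enumerating clauses. Bessiere et al. (2013) find constraints through adaptive queries on partial assignments, and Belmecheri et al. (2026) train Transformers on labelled partial assignments empirically.

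Our tools have earlier sources. Proposition 1 is a form of the Margulis–Russo identity, and its use to find the relevant variables of a monotone function is standard (Mossel et al., 2004; O'Donnell, 2014). Following one large feature-learning step with output training is also standard (Barak et al., 2022; Damian et al., 2022). The lower bounds adapt the SQ argument for parity (Blum et al., 1994; Kearns, 1998) and the pseudorandomness of LWE (Regev, 2009). What is new is that error trajectories turn an arbitrary constraint system into a monotone learning problem, which attention solves and shares with the generator.

## 3 Model and Method

### 3.1 Transformer Architecture

There are $n\ge2$ variables, with values in $\{0,\dots,q-1\}$ for $q\ge2$. A sequence begins with a start token. Each move consists of a *name token* $\langle v\rangle$, supplied by the environment, and a *move token* $\langle v,a\rangle$. At a name token, the model predicts $a$. At a move token, it chooses between aborting and continuing.

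We use one layer and one head, without positional embeddings or layer normalisation. Suppose the current token belongs to variable $v$. The attention score is a constant $S$ at the start token and a trainable number $W_{vj}$ at each token of variable $j$. Write
$$\lambda=e^{-S},\qquad \omega_{vj}=e^{W_{vj}-S}.$$
Causal softmax attention then returns
$$o=\frac{\mathrm{val}(\text{start})+\sum_i\omega_{v,j(i)}\,\mathrm{val}(i)}{1+\sum_i\omega_{v,j(i)}},\tag{1}$$
where $i$ ranges over the non-start tokens so far and $j(i)$ is the variable of token $i$.

The start token has value vector $(1,0)$, and name tokens have value zero. The move token $\langle j,a\rangle$ has value $(0,e_{(j,a)})$ in the *symbolic* embedding and $(0,a/q)$ in the *numeric* embedding. Here $e$ denotes a one-hot vector. The first coordinate $o_0$ is the attention paid to the start token.

The feed-forward input is $h=e_{\text{current token}}\oplus o$, so $\|h\|_1\le2$. There are $r$ hidden units
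$$\psi_i(h)=\mathrm{ReLU}(w_i\cdot h-b_i)\in[0,5].$$
The entries of $w_i$ are uniform on $[-1,1]$ and $b_i$ is uniform on $[-3,3]$. All are independent and frozen. With trainable output weights $\theta$, the logits are
$$z_a=\frac{\theta_a\cdot\psi(h)}{\sqrt r},\qquad z_{\mathtt x}=1-o_0+\frac{\theta_{\mathtt x}\cdot\psi(h)}{\sqrt r}.$$
The next-value distribution is $\pi=\mathrm{softmax}(z_0,\dots,z_{q-1})$. The abort probability is $\alpha=1/(1+e^{-z_{\mathtt x}})$.

### 3.2 Constraint Task, Data, and Training

A *constraint system* is a family of forbidden partial assignments. A partial assignment is *consistent* if it contains none of them, and a *solution* is a consistent full assignment. Let $N(v)$ be the set of other variables that occur with $v$ in a forbidden assignment. For $k\ge1$, the system is *$k$-local* if $|N(v)|\le k$ for every $v$.

Given a consistent prefix $u$ that does not assign $v$, the move $(v,a)$ is *invalid* if adding it destroys consistency. Let $f_v(u,a)$ be the indicator of this event. It depends only on the restriction of $u$ to $N(v)$, and it can only increase as $u$ grows.

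**Correct trajectories.** Let $D$ be any distribution on solutions. Draw $x\sim D$ and list its moves in an independent, uniformly random order. Let $\mathcal C_v$ be the law of $(x,P)$, where $P$ is the set of variables preceding $v$. We write $x_P$ for the prefix.

**Error trajectories.** Fix $p\in[1/2,1)$. Independently draw $x\sim D$, a uniform value $a$, and a set $P$ containing each variable other than $v$ independently with probability $p$. Call this law $\mathcal Q_v$, and put
$$Z_v=\Pr_{\mathcal Q_v}[f_v(x_P,a)=1].$$
When $Z_v>0$, let $\mathcal E_v$ be $\mathcal Q_v$ conditioned on invalidity. An error trajectory lists $x_P$, then $(v,a)$, then $\mathtt x$. Producing one takes $1/Z_v$ checks of random moves in expectation.

**Loss.** Correct trajectories supervise every value and every decision to continue. Error trajectories supervise only the abort:
$$L=\sum_v\Big(\mathbb E_{\mathcal C_v}\big[-\log\pi(x_v)-\log(1-\alpha)\big]+\rho\,\mathbb E_{\mathcal E_v}[-\log\alpha]\Big),\qquad \rho=\frac1{2p}.\tag{2}$$
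Here $\pi$ is evaluated at the name token of $v$, and $\alpha$ at its move token. Throughout, terms involving $\mathcal E_v$ are omitted if $Z_v=0$.

**Training.** Initialise $W=0$ and $\theta=0$, and estimate gradients from fresh minibatches.

1. Take one Adam step on $W$ (Kingma and Ba, 2015), with learning rate $S$ and stabiliser $\kappa$. For a gradient estimate $g$, this sets $W_{vj}=-Sg_{vj}/(|g_{vj}|+\kappa)$.
2. Freeze $W$. Run gradient descent on $\theta$ with step size $1/(75n)$ until the estimated gradient has norm at most $\delta$.

The *cost* of training is a common bound on the width, the batch size and the number of steps. Hyperparameters depend only on the numerical parameters in each theorem, not on the system or on $D$. "With high probability" means with probability at least $1-2^{-n}$.

## 4 Theory of Learning with Abort Supervision

### 4.1 Attention Follows Blame

An earlier variable $j\in P$ is *pivotal* for an invalid move if deleting $j$ from the prefix makes the move valid. Define its *blame* as
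$$\beta_{vj}=\Pr_{\mathcal E_v}[\,j\text{ is pivotal}\,],$$
with $\beta_{vj}=0$ if $j=v$ or $Z_v=0$. Variables outside $N(v)$ have no blame. The learner is never told which moves are pivotal, but it can see which are present.

**Proposition 1.** *For $j\ne v$ and $Z_v>0$,*
$$\Pr_{\mathcal C_v}[j\in P]=\tfrac12,\qquad \Pr_{\mathcal E_v}[j\in P]=p+(1-p)\beta_{vj}.$$

*Proof.* The first identity follows from the random order. Under $\mathcal Q_v$, let $A$ and $B$ be the probabilities of invalidity given $j\in P$ and given $j\notin P$. Then $Z_v=pA+(1-p)B$. The event $j\in P$ is independent of all other choices and $f_v$ is monotone, so $Z_v\beta_{vj}=p(A-B)$. Hence $pA/Z_v=p+(1-p)\beta_{vj}$. ∎

**Theorem 2.** *Fix any constraint system, any $D$ and either embedding, and let $\lambda\le1/(4n)$. At initialisation, for $j\ne v$ and $Z_v>0$,*
$$\left|\frac{\partial L}{\partial W_{vj}}+\lambda\,\frac{1-p}{2p}\,\beta_{vj}\right|\le10n\lambda^2.$$
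*Moreover, for $\tau,\xi\in(0,1]$ there are choices of $1/\lambda$, $1/\kappa$ and batch size, polynomial in $n,1/\tau,1/\xi,1/(1-p)$, such that after Phase 1, with high probability, all $v,j$ satisfy*
$$\omega_{vj}\le1,\qquad \beta_{vj}\ge\tau\ \Rightarrow\ \omega_{vj}\ge1-\xi,\qquad \beta_{vj}=0\ \Rightarrow\ \omega_{vj}\le\xi.$$

Initially the head attends almost entirely to the start token, so raising $W_{vj}$ raises the abort logit whenever $j$ is present. Error trajectories push this score up and correct trajectories push it down. By Proposition 1, the difference is the blame. Appendix A.1 gives the calculation.

### 4.2 Invalid Moves Are Learnable in Every Local System

We measure invalid proposals, false aborts and missed errors, summed over all variables:
$$\mathrm{Err}=\sum_v\Big(\mathbb E_{\mathcal C_v}\Big[\sum_a\pi(a)f_v(x_P,a)\Big]+\mathbb E_{\mathcal C_v}[\alpha]+\mathbb E_{\mathcal E_v}[1-\alpha]\Big).$$
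A partial assignment is *demonstrated* if it extends to a solution in the support of $D$. There are *no dead ends* if every consistent partial assignment is demonstrated. We call $D$ *$\sigma$-spread* if, for every $v$, each assignment to $N(v)\cup\{v\}$ has probability either zero or at least $\sigma$.

**Theorem 3.** *Use the symbolic embedding and $p=1/2$. For every $k$-local system, every $D$ and every $\varepsilon\in(0,1)$, training achieves the following with high probability.*

*(i) At cost $\mathrm{poly}(n,q^k,1/\varepsilon)$, it achieves $\mathrm{Err}\le\varepsilon$.*

*(ii) Suppose $D$ is $\sigma$-spread. At cost $\mathrm{poly}(n,q^k,1/\sigma,1/\varepsilon)$, three probabilities are at most $\varepsilon$ at every demonstrated prefix and every next variable: that of proposing an invalid move, that of continuing after any given invalid move, and that of aborting after any given move that keeps the prefix demonstrated.*

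*(iii) Suppose also that there are no dead ends. At a cost of the same form, for every consistent prompt and every order of the remaining variables, a single draw completes a solution without aborting with probability at least $1-\varepsilon$.*

The proof has three steps. Monotonicity shows that almost every error is still an error after all variables of small blame are deleted. Theorem 2 makes the other variables visible to the feed-forward layer. Finally, any remaining error would give a descent direction for the output weights, so it must be small when Phase 2 stops. See Appendices A.2 and A.3.

*Remark 1 (Uniform demonstrations).* If $D$ is uniform on solutions and there are no dead ends, it is $q^{-(k+1)^2}$-spread (Appendix A.3). Every such system is then learned at cost $q^{O(k^2)}\mathrm{poly}(n,1/\varepsilon)$. Examples include overlapping constraints $\sum_{j\in B}x_j\not\equiv b\pmod q$ in which each variable occurs fewer than $q$ times.

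### 4.3 Long Constraints Are Learnable Too

Theorem 2 has no dependence on $k$. The exponential cost in Theorem 3 can therefore be avoided when all neighbours have large blame and the rule has a short summary.

A *checksum system* consists of disjoint hidden blocks $B$ of variables, each with a nonempty allowed set $A_B\subsetneq\mathbb Z_q$. A full assignment to $B$ is forbidden if its sum modulo $q$ lies outside $A_B$. In demonstrations, each block sum has an arbitrary law $\mu_B$ on $A_B$, and the block is uniform given its sum. Variables outside the blocks are uniform. The blocks and these variables are mutually independent.

**Theorem 4.** *Use the numeric embedding and $p=1-1/n$. For every checksum system and every $\varepsilon\in(0,1)$, training at cost $\mathrm{poly}(n,q,1/\varepsilon)$ achieves the following with high probability. First, $\mathrm{Err}\le\varepsilon$. Second, fix any set $I$ of variables and any order of the rest. Given the prompt $x_I$ with $x\sim D$, a single draw completes a solution without aborting with probability at least $1-\varepsilon$.*

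Every other member of a variable's block has blame one. After Phase 1, the attention output therefore encodes how many of them are present and what they sum to. These two numbers determine both validity and the law of the next value (Appendix A.4). The error data are also cheap to produce, since $Z_v\ge p^{n-1}/q\ge1/(eq)$ for every variable in a block.

## 5 How Hard Is Planning Without Error Trajectories?

Divide $n=m(\ell+1)$ variables into $m$ public groups, each with $\ell$ inputs and one check variable. Block $B_i$ consists of the check variable of group $i$ and the inputs selected by a hidden vector $s_i\in\{0,1\}^\ell$. A prompt assigns all inputs uniformly at random. The learner *succeeds* if any of its $K$ proposed completions is a solution. This grants it a perfect external check of each attempt.

An SQ learner accesses its data through expectations of $[-1,1]$-valued functions, each answered within a tolerance $\nu$. This includes gradient methods on any architecture, provided that per-example gradients are bounded and their means are observed only to that tolerance. Our training procedure is an SQ learner with inverse-polynomial tolerance. Its analysis uses only the accuracy of the gradient estimates, and its hidden weights can be drawn after Phase 1.

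For unrestricted learners we use the following assumption.

**Assumption (binary-secret LWE).** There are a polynomially bounded modulus $q=q(\ell)\ge4$ and an efficiently samplable law $\chi$ on the integers in $[-q/8,q/8]$ with this property. For uniform $s\in\{0,1\}^\ell$, polynomially many independent pairs $(y,\ y\cdot s+e\bmod q)$, with $y$ uniform in $\mathbb Z_q^\ell$ and $e\sim\chi$, are computationally indistinguishable from uniform pairs.

For suitable Gaussian noise, with its negligible tail removed, this follows from standard LWE (Brakerski et al., 2013; Micciancio, 2018).

**Theorem 5.** *Suppose the learner has access only to correct trajectories. Probabilities below include the random choice of system.*

*(i) Let $q=2$. Choose each $s_i$ uniformly among vectors of weight $k$, and let each block allow a single, uniformly random parity, all independently. There is a valid SQ oracle against which every learner making $T$ queries of tolerance $\nu$ succeeds with probability at most*
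$$\frac{T}{\nu^2\binom{\ell}{k}}+K2^{-m}.$$

*(ii) Assume binary-secret LWE. Let $m=\ell$, choose the $s_i$ independently and uniformly, and let $A_B$ be the residues in $[-q/8,q/8]$. Let $\mu_B$ be the law of $-e$ for $e\sim\chi$. Then every polynomial-time learner succeeds with negligible probability.*

In both cases, the learner cannot tell correct trajectories from random strings (Appendix A.5).

The systems in (i) are $k$-local and $2^{-k}$-spread and have no dead ends. Theorem 3 thus learns them at cost $\mathrm{poly}(n,2^k)$. Without errors, for $m=\ell$, $k\le n^{1/4}$ and polynomial $K$, constant success requires $T/\nu^2=n^{\Omega(k)}$.

Both families are also checksum systems, so Theorem 4 learns them at polynomial cost. Without errors, for $m=10$ and $k=\lfloor\ell/2\rfloor$, even $1\%$ single-shot validity requires $T/\nu^2=2^{\Omega(n)}$. Gaussian elimination, which is not an SQ algorithm, solves the family in (i). Part (ii) excludes every such polynomial-time alternative.

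*Remark 2 (Order matters).* Suppose the family in (i) is always written with each check variable last in its group. The only invalid moves are then flipped check bits, so error trajectories can be computed from correct ones. The SQ bound continues to hold with those error trajectories. The positive results therefore cannot extend to arbitrary fixed orders.

## 6 Conclusion

For constraint tasks demonstrated in random order, abort supervision teaches attention where the constraints are. A generator sharing that attention can then learn tasks that are intractable from correct plans alone, unconditionally for SQ learners and under LWE for all efficient learners. The gain appears in a single draw. In this setting, it confirms the kind of representation benefit that Feng et al. suggested for Countdown.

Our polynomials are large, and we have not analysed simultaneous training of all weights. With dead ends, Theorem 3 gives no guarantee once a draw leaves the demonstrated prefixes. Proving that the restart harness remains sound there is an open problem.

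## Appendix A. Theoretical Analysis

### A.1 Proof of Theorem 2

At $\theta=0$, the distribution $\pi$ does not depend on $W$, so only the abort terms contribute to the gradient. Consider a move token of $v$ with prefix set $P$. There are $t=2(|P|+1)\le2n$ non-start tokens. At $W=0$,
$$z_{\mathtt x}=\frac{\lambda t}{1+\lambda t}\in[0,2n\lambda],\qquad \frac{\partial z_{\mathtt x}}{\partial W_{vj}}=\frac{2\lambda\,\mathbf 1[j\in P\cup\{v\}]}{(1+\lambda t)^2}.$$
The derivatives of $-\log(1-\alpha)$ and $-\log\alpha$ in $z_{\mathtt x}$ are $\alpha$ and $-(1-\alpha)$. Both $2\alpha$ and $2(1-\alpha)$ are within $n\lambda$ of one, and $(1+\lambda t)^{-2}\in[1-4n\lambda,1]$. Since $\rho\le1$,
$$\frac{\partial L}{\partial W_{vj}}=\lambda\Big(\Pr_{\mathcal C_v}[j\in P\cup\{v\}]-\rho\Pr_{\mathcal E_v}[j\in P\cup\{v\}]\Big)\pm10n\lambda^2.\tag{3}$$
Put $c_p=(1-p)/(2p)$. If $j\ne v$ and $Z_v>0$, Proposition 1 shows that the main term is $-\lambda c_p\beta_{vj}$. This proves the first claim. If $j=v$ or $Z_v=0$, the main term is nonnegative.

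Choose an inverse-polynomial $\lambda\le1/(4n)$ such that
$$\sqrt\lambda\le\xi,\qquad 11n\lambda\log(1/\lambda)\le c_p\tau\xi,$$
and set $\kappa=11n\lambda^2$. By Hoeffding's inequality, a polynomial batch estimates every gradient coordinate within $n\lambda^2$. Each $g_{vj}$ is then within $\kappa$ of the main term of (3).

Always $W_{vj}\le S$, so $\omega_{vj}\le1$. If $\beta_{vj}=0$, then $-g_{vj}\le\kappa$. Hence $W_{vj}\le S/2$ and $\omega_{vj}\le\sqrt\lambda\le\xi$. If $\beta_{vj}\ge\tau$, then $-g_{vj}\ge\lambda c_p\tau-\kappa>0$, so
$$S-W_{vj}=\frac{S\kappa}{|g_{vj}|+\kappa}\le\frac{11n\lambda S}{c_p\tau}\le\xi.$$
Thus $\omega_{vj}\ge e^{-\xi}\ge1-\xi$. ∎

Because $\theta=0$ in this phase, the resulting $W$ is independent of the hidden weights.

### A.2 Training the Output Weights

Value vectors have $\ell_1$ norm at most one, and the denominator of (1) is at least one. Changing each nonnegative weight $\omega_{vj}$ by at most $\xi$ therefore changes $h$ by at most $4n\xi$ in $\ell_1$. We use this to replace the actual inputs by a small set of ideal ones.

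An *$(M,\Delta)$-reduction*, for $\Delta\le1$, assigns each context an ideal input $\bar h$ such that:

- $\|\bar h\|_1\le2$ and $\|h-\bar h\|_1\le4n\xi$;
- there are at most $M$ distinct ideal inputs;
- these are divided into *classes*, and inputs in different classes are at $\ell_\infty$ distance at least $\Delta$.

A reduction may depend on $W$ but not on the hidden weights. We write $\bar\pi,\bar\alpha$ for the model's outputs at $\bar h$. The next lemma is a random-feature approximation in the style of Rahimi and Recht (2008).

**Lemma 6.** *Fix a reduction and $\eta_1>0$. For a width $r=\mathrm{poly}(n,M,1/\Delta,1/\eta_1)$, with high probability, every class has a vector $u$ of norm $O(M^4/\Delta^2)$ such that $u\cdot\psi(\bar h)/\sqrt r$ is within $\eta_1$ of its indicator at every ideal input.*

*Proof.* Put $\gamma=\Delta/M^2$. If $\bar h,\bar h'$ lie in different classes, conditioning on all but one coordinate of $w$ gives
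$$\Pr_w[\,|w\cdot(\bar h-\bar h')|<\gamma\,]\le\gamma/\Delta.$$
Call $w$ *good* if it separates every such pair by at least $\gamma$. By a union bound, $w$ is good with probability at least $1/2$.

Fix a class and a good $w$. Take the indicator of the $\gamma/2$-neighbourhood of the class's projections, and convolve it with a smooth probability density supported in $(-\gamma/2,\gamma/2)$. The resulting function $F_w$ is one at the projections of the class and zero at those of other classes. It is supported in $[-3,3]$, and we may take $|F_w''|=O(\gamma^{-2})$. Taylor's formula gives
$$F_w(t)=\int_{-3}^3F_w''(b)\,\mathrm{ReLU}(t-b)\,db.$$
The class indicator therefore equals $\mathbb E_{w,b}[c(w,b)\,\mathrm{ReLU}(w\cdot\bar h-b)]$, where
$$c(w,b)=\frac{6F_w''(b)\,\mathbf 1[w\text{ good}]}{\Pr[w\text{ good}]}=O(\gamma^{-2}).$$
Set $u_i=c(w_i,b_i)/\sqrt r$. Hoeffding's inequality and a union bound over at most $M^2$ class–input pairs finish the proof. ∎

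For a function $G=(G_0,\dots,G_{q-1},G_{\mathtt x})$ of the context, define the residual
$$R(G)=\sum_v\Big(\mathbb E_{\mathcal C_v}\Big[\sum_a\pi(a)G_a-G_{x_v}+\alpha G_{\mathtt x}\Big]-\rho\,\mathbb E_{\mathcal E_v}[(1-\alpha)G_{\mathtt x}]\Big).$$
Here $G_a$ is evaluated at the name token and $G_{\mathtt x}$ at the move token.

**Lemma 7.** *Given $M$, $\Delta$ and $\eta\in(0,1)$, there are choices of $\xi\le1/2$ and of the Phase 2 hyperparameters, with $1/\xi$ and the cost polynomial in $n,q,M,1/\Delta,1/\eta$, for which the following holds. If Phase 1 yields an $(M,\Delta)$-reduction, then after Phase 2, with high probability:*

*(a) $|R(G)|\le\eta$ for every $G$ that takes values in $[-1,1]^{q+1}$ and depends only on the class;*

*(b) $\|\pi-\bar\pi\|_1\le\eta$ and $|\alpha-\bar\alpha|\le\eta$ in every context.*

*Proof.* The feature vector $\psi/\sqrt r$ has norm at most $5$, and the terms of (2) have total weight at most $3n$. So $L$ is $\Lambda$-smooth in $\theta$, with $\Lambda=75n$. At $\theta=0$ it is at most $L_0=n(\log q+3)$.

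Per-example gradients are bounded independently of $\theta$. Polynomial batches therefore give estimates $g$ with $\|g-\nabla L\|\le\delta/4$ for polynomially many steps. While $\|g\|>\delta$, a step decreases $L$ by at least
$$\frac{\langle\nabla L,g\rangle-\|g\|^2/2}{\Lambda}\ge\frac{\|g\|^2}{4\Lambda}.$$
Training thus stops within $4\Lambda L_0/\delta^2$ steps. Each step has length at most $4/\delta$ times its decrease in loss. At termination,
$$\|\nabla L\|\le2\delta,\qquad \|\theta\|\le4L_0/\delta.\tag{4}$$

For $G^u=u\psi(h)/\sqrt r$, we have $R(G^u)=\langle\nabla L,u\rangle$. Given $G$ as in (a), combine the vectors of Lemma 6 linearly. This gives $u$ with $\|u\|\le U=O(qM^5/\Delta^2)$ and error at most $M\eta_1$ at ideal inputs. Every $\psi_i$ is $1$-Lipschitz in $\ell_1$, so the error at actual inputs is at most $M\eta_1+4n\xi U$. Since $|R(G)-R(G')|\le4n\|G-G'\|_\infty$,
$$|R(G)|\le2\delta U+4nM\eta_1+16n^2\xi U.$$
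Choose $\delta$, $\eta_1$ and $\xi$ so that each term is at most $\eta/3$. This proves (a) simultaneously for all $G$.

By (4), logits at $h$ and $\bar h$ differ by at most $4n\xi(1+4L_0/\delta)$. Decreasing $\xi$ until this is at most $\eta/2$ proves (b). The choices are not circular, because $U$ and $\delta$ do not depend on $\xi$. ∎

### A.3 Proof of Theorem 3

Set
$$\tau=\frac{\varepsilon}{8nqk4^k},\qquad \eta=\frac\varepsilon4,\qquad J_v=\{j:\beta_{vj}\ge\tau\}\subseteq N(v).$$
Define $\tilde f_v(x_P,a)=f_v(x_{P\cap J_v},a)$. Monotonicity gives $\tilde f_v\le f_v$.

**Variables of small blame can be deleted.** We claim that
$$\Pr_{\mathcal Q_v}[f_v\ne\tilde f_v]\le Z_v\,k2^k\tau.\tag{5}$$
Fix $(x,a)$, and suppose $f_v\ne\tilde f_v$ for some value of $P\cap N(v)$. Delete its elements outside $J_v$ one at a time. One deletion makes the move valid, so some subset of $N(v)$ has a pivotal element outside $J_v$. Since $p=1/2$, that subset occurs with probability at least $2^{-k}$. For every $(x,a)$, it follows that
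$$\Pr_P[f_v\ne\tilde f_v]\le2^k\sum_{j\in N(v)\setminus J_v}\Pr_P[f_v=1\text{ and }j\text{ is pivotal}].$$
After averaging over $(x,a)$, each summand becomes $Z_v\beta_{vj}\le Z_v\tau$. This proves (5).

**A reduction.** Obtain $\bar h$ by setting $\omega_{vj}=0$ for all $j\notin N(v)$. By Theorem 2, this changes each weight by at most $\xi$. The ideal input depends only on the current token and on $x_{P\cap N(v)}$, so we may take $M=n(q+1)^{k+1}$.

Let the class record the current token and $x_{P\cap J_v}$. Inputs with different current tokens differ by one in some coordinate. If two different classes have the same current token, then some move $(j,a)$ with $j\in J_v$ occurs in only one of them. Its coordinate is at least $(1-\xi)/(2n)$ in that class and zero in the other. Thus $\Delta=1/(4n)$ works, and Lemma 7 applies.

**Part (i).** First take $G_{\mathtt x}=1-2\tilde f_v$ and $G_a=0$. On correct moves, $G_{\mathtt x}=1$. On errors,
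$$-(1-\alpha)G_{\mathtt x}\ge(1-\alpha)-2\cdot\mathbf 1[\tilde f_v=0].$$
Since $\rho=1$, Lemma 7(a) and (5) give
$$\sum_v\big(\mathbb E_{\mathcal C_v}[\alpha]+\mathbb E_{\mathcal E_v}[1-\alpha]\big)\le\eta+2nk2^k\tau\le\varepsilon/2.$$

Next take $G_a=\tilde f_v(x_P,a)$ and $G_{\mathtt x}=0$. Since $G_{x_v}=0$,
$$\sum_v\mathbb E_{\mathcal C_v}\sum_a\pi(a)\tilde f_v(x_P,a)\le\eta.$$
Under $\mathcal Q_v$, every value of $(P\cap N(v),a)$ has probability at least $2^{-k}/q$, independently of $x$. Hence
$$\mathbb E_{\mathcal C_v}\sum_a(f_v-\tilde f_v)(x_P,a)\le q2^k\Pr_{\mathcal Q_v}[f_v\ne\tilde f_v]\le qk4^k\tau.$$
Invalid proposals therefore contribute at most $\eta+\varepsilon/8$, and $\mathrm{Err}\le\varepsilon$.

**Part (ii).** Apply part (i) with accuracy $\varepsilon'=\varepsilon\sigma4^{-k}/(2q)$. Under $\mathcal C_v$, the size of $P\cap N(v)$ is uniform, and the set is uniform given its size. Each subset thus has probability at least $2^{-k}/(k+1)\ge4^{-k}$.

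Fix one of the contexts in (ii), and consider all contexts with the same current token and the same restriction to $N(v)$. Because $D$ is $\sigma$-spread, these have total probability at least $\sigma4^{-k}/q$ under the relevant law, $\mathcal C_v$ or $\mathcal E_v$. One of them therefore has error probability at most $\varepsilon/2$. All of them have the same invalid values and the same ideal input. By Lemma 7(b), their error probabilities differ by at most $\varepsilon'/2$. This proves (ii).

**Part (iii).** Without dead ends, every valid move keeps the prefix demonstrated. Apply (ii) with accuracy $\varepsilon/(2n)$, and take a union bound over at most $n$ proposals and $n$ abort decisions. ∎

**Proof of Remark 1.** Let $I=N(v)\cup\{v\}$, and let $I^+$ consist of $I$ and all its neighbours, so $|I^+|\le(k+1)^2$. Fix a consistent assignment $y$ to $I$. Given any solution, erase $I^+$ and insert $y$. The result is consistent, because every forbidden assignment meeting $I$ lies within $I^+$. Extend it to a solution. This map preserves all values outside $I^+$, so it is at most $q^{|I^+|}$-to-one. Hence $y$ has probability at least $q^{-(k+1)^2}$. ∎

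### A.4 Proof of Theorem 4

If $v$ lies in block $B$, then $N(v)=B\setminus\{v\}$. Otherwise $N(v)$ is empty. An error at $v$ requires all of $N(v)$ to be present, and deleting any member repairs it. So $\beta_{vj}=\mathbf 1[j\in N(v)]$.

**A reduction.** Apply Theorem 2 with $\tau=1$, and define $\bar h$ by replacing $\omega_{vj}$ with $\mathbf 1[j\in N(v)]$. Let $c=|P\cap N(v)|$, and let $t$ be the integer sum of the values on $P\cap N(v)$. The ideal attention output is
$$\Big(\frac1{1+2c},\ \frac{t}{q(1+2c)}\Big).$$
Let the class record the current token, $c$ and $t$. This is a reduction with $M=n^3q(q+1)$ and $\Delta=1/(2n^2q)$. Apply Lemma 7 with $\eta=\varepsilon/(6n^2)$.

**Accuracy on the training distribution.** Let $\pi^*$ be the conditional law of $x_v$ given $x_P$. Under $D$, every proper subset of a block is uniform. So $\pi^*$ is uniform unless $v$ completes a block, in which case $\pi^*(a)=\mu_B(t+a\bmod q)$. Both $\pi^*$ and $f_v$ depend only on the class.

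Taking $G_{\mathtt x}=1-2f_v$ and $G_a=0$ gives
$$\sum_v\big(\mathbb E_{\mathcal C_v}[\alpha]+\rho\,\mathbb E_{\mathcal E_v}[1-\alpha]\big)\le\eta.\tag{6}$$
Now take $G_a=\mathrm{sign}(\bar\pi(a)-\pi^*(a))$ and $G_{\mathtt x}=0$. This is allowed because each class contains one ideal input and Lemma 7(a) holds for all $G$ simultaneously. Using $\mathbb E[G_{x_v}\mid x_P]=\sum_a\pi^*(a)G_a$ and Lemma 7(b), we obtain
$$\sum_v\mathbb E_{\mathcal C_v}\|\bar\pi-\pi^*\|_1\le(n+1)\eta.\tag{7}$$
The law $\pi^*$ is supported on valid moves and $\rho\ge1/2$. Therefore $\mathrm{Err}\le(2n+3)\eta\le\varepsilon$.

**Generation.** Fix $I$ and an order of the other variables. Couple the draw, one move at a time, with a solution $x\sim D$ extending the prompt. The probability that they ever disagree, or that the draw aborts, is at most
$$\sum_{v\notin I}\mathbb E_{x\sim D}\big[\|\pi-\pi^*\|_1+\alpha\big],$$
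where the contexts are prefixes of $x$ in the fixed order. Replacing $\pi,\alpha$ by $\bar\pi,\bar\alpha$ costs at most $2n\eta$.

The order fixes $c$ for each $v$. By symmetry within a block, $(t,x_v)$ has the same law as under $\mathcal C_v$ conditioned on that value of $c$. The conditioning event has probability $1/(|N(v)|+1)\ge1/n$. By (6), (7) and Lemma 7(b), the failure probability is at most
$$2n\eta+2n(n+1)\eta\le\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 5

**Part (i).** Averaging a query over the order gives a function $g:\{0,1\}^n\to[-1,1]$. Let $\zeta_i$ be the allowed parity of $B_i$, and write $B_I=\bigcup_{i\in I}B_i$. The density of $D$ with respect to the uniform law $\mathcal U$ is
$$\prod_{i=1}^m\Big(1+(-1)^{\zeta_i+\sum_{j\in B_i}x_j}\Big).$$
In terms of Fourier coefficients,
$$\mathbb E_Dg-\mathbb E_{\mathcal U}g=\sum_{\emptyset\ne I\subseteq[m]}(-1)^{\sum_{i\in I}\zeta_i}\,\hat g(B_I).$$
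Its mean square over the parities is $\sum_{I\ne\emptyset}\hat g(B_I)^2$.

A fixed set of variables can equal $B_I$ for only one $I$, determined by its check variables. For nonempty $I$, equality has probability at most $1/\binom\ell k$. Parseval's identity and Chebyshev's inequality give
$$\Pr\big[\,|\mathbb E_Dg-\mathbb E_{\mathcal U}g|>\nu\,\big]\le\frac1{\nu^2\binom\ell k}.$$

Let the oracle answer $\mathbb E_{\mathcal U}g$ whenever this is within tolerance, and $\mathbb E_Dg$ otherwise. Compare the real execution with one in which every answer is $\mathbb E_{\mathcal U}g$. In the latter, the queries and the proposed plans are independent of the system. The executions therefore differ with probability at most $T/(\nu^2\binom\ell k)$. In the comparison execution, each plan satisfies all $m$ random parities with probability $2^{-m}$. A union bound proves (i).

**Part (ii).** Group $i$ of a solution has inputs $y_i$ and check value $-(y_i\cdot s_i+e_i)$. By the assumption and a hybrid argument over the $m$ groups, polynomially many solutions are indistinguishable from uniform strings.

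Suppose a polynomial-time learner succeeds with non-negligible probability. Given strings from one of these two sources, hold out one string, list the others in random orders, and train the learner on them. Prompt it with the inputs of the held-out string. Accept if one of its $K$ completions is within cyclic distance $q/4$ of every held-out check value.

If the strings are solutions, two valid check values for the same inputs are within distance $q/4$. The test therefore accepts whenever the learner succeeds. If the strings are uniform, the held-out check values are independent of everything the learner sees. The acceptance probability is then at most
$$K\Big(\frac{q/2+1}{q}\Big)^m\le K(3/4)^m,$$
which is negligible because $K$ is polynomial and $m=\ell$. This contradicts indistinguishability. ∎
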